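\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\baseplane}{\textsc{BasePlanE}\xspace}
\newcommand{\trienc}{\textsc{TriEnc}\xspace}
\newcommand{\bienc}{\textsc{BiEnc}\xspace}
\newcommand{\cutenc}{\textsc{CutEnc}\xspace}
\newcommand{\update}{\textsc{Update}\xspace}
\newcommand{\mlp}{\mathrm{MLP}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vz}{\bm{z}}
\newcommand{\htri}{\widehat{\bm{h}}}
\newcommand{\hbi}{\widetilde{\bm{h}}}
\newcommand{\hcut}{\overline{\bm{h}}{}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{Decoding \baseplane:\\ A Short Proof of Completeness over Planar Graphs}
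\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks fail to separate some non-isomorphic planar graphs. Dimitrov, Zhao, Abboud, and Ceylan introduced the \baseplane architecture and showed that it can separate all non-isomorphic planar graphs with at most $n$ nodes using $\lceil\log_2 n\rceil+1$ layers. Their proof simulates a planar canonization algorithm and schedules the simulation along a heavy-light decomposition. We give a short, elementary proof of the same bound which needs neither ingredient. We choose the layers so that they lose no information, and read the graph back from the output. The logarithmic bound comes from one observation: the model can confuse the positions of two branches on a block only if they have the same size, and then each is at most half as large as the branch containing them.
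\end{abstract}

\section{Introduction}

A graph neural network maps graphs to vectors, and a basic measure of its expressive power is which graphs it can tell apart. Message passing networks are limited by the 1-dimensional Weisfeiler-Leman algorithm (1-WL)~\cite{Morris19,Xu19}, which fails even on planar graphs with six nodes. Dimitrov et al.~\cite{PlanE} overcame this limit on planar inputs with \baseplane, a model that passes messages along the decomposition of a graph into biconnected and triconnected components. Their main theorem~\cite[Theorem~6.1]{PlanE} says that logarithmically many layers suffice to compute a \emph{complete invariant}: two planar graphs receive the same embedding exactly when they are isomorphic.

The original proof has three stages. First, it matches the representations of components with the canonical codes of Kukluk, Holder, and Cook (KHC)~\cite{KHC}, and invokes the correctness of that algorithm. Second, it simulates the way KHC overwrites the labels of cut nodes. This stage uses a reserved counter, a heavy-light decomposition~\cite{SleatorTarjan}, an induction on the layers with three invariants, and an inner induction along heavy chains. Third, it considers three cases for the roots of the two graphs, each with its own parametrization.

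We show that the network does not have to be programmed to follow any algorithm. It is enough that its sums can be taken apart again. Our contributions are as follows:
\begin{itemize}[label=--,leftmargin=.5cm]
\item We prove the theorem, with the same number of layers, by \emph{decoding} the output of a single parametrization. The proof uses no canonical codes and no universal approximation theorem, and one induction on the size of a branch replaces the second stage above (Section~\ref{sec:theory}).
\item At no extra cost, this parametrization serves all planar graphs of bounded order over a finite set of features, connected or not, however ties are broken in the pre-processing.
\end{itemize}
Appendix~\ref{app:proofs} contains the complete proofs.

\section{A primer on blocks, branches, and SPQR trees}
\label{sec:primer}

\textbf{Graphs.} A graph $G=(V,E,\zeta)$ is finite, simple, and undirected, with node features $\zeta:V\to\R^d$. Isomorphisms preserve features. We write $|G|$ for the number of nodes, $N_u$ for the neighbors of $u$, and $\ms{\cdot}$ for multisets.

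\medskip\noindent
\textbf{Blocks.} A \emph{block}, or biconnected component, is a bridge or a maximal 2-connected subgraph. We write $\pi_u$ for the set of blocks containing $u$, so that $u$ is a \emph{cut node} exactly when $|\pi_u|\ge2$. The blocks and cut nodes of a connected component form its \emph{Block-Cut tree}, in which each block is adjacent to the cut nodes it contains. We root this tree at a block or a cut node, called the \emph{root} of the component. An isolated node lies in no block and is the root of its own component. In any rooted tree, $\chi(x)$ is the set of children of $x$, and we put $\chi(u)=\emptyset$ if $u\in V$ is not a cut node.

\medskip\noindent
\textbf{Branches.} The \emph{branch} $G_u$ of a cut node $u$ is the union of the blocks below $u$. For cut nodes $u,u'$, possibly of different graphs, $G_u\cong G_{u'}$ means that some isomorphism between their branches maps $u$ to $u'$. The branch $G_u$ is assembled from disjoint pieces by joining the blocks $B\in\chi(u)$ at $u$ and attaching $G_v$ at each $v\in\chi(B)$. Every cut node has a child, so
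\begin{equation}\label{eq:size}
|G_u|=1+\sum_{B\in\chi(u)}\Big(|B|-1+\sum_{v\in\chi(B)}(|G_v|-1)\Big)\ \ge\ 2 .
\end{equation}
Likewise, a component rooted at a block $B$ is obtained from $B$ by attaching $G_v$ at each $v\in\chi(B)$.

\medskip\noindent
\textbf{SPQR trees.} The \emph{SPQR tree} $\gamma$ of a block $B$~\cite{HopcroftTarjan,GutwengerMutzel} is a tree of multigraphs, called \emph{skeletons}, each of which is a cycle, a dipole, a single edge, or a triconnected graph. Adjacent skeletons share two nodes, and each of the two has a virtual edge between these nodes, reserved for that tree edge. We only use the defining property of this decomposition: $B$ results from the disjoint union of the skeletons by \emph{gluing} along every tree edge, that is, by identifying the copies of the two shared nodes and deleting the two virtual edges.\footnote{In the variant where every edge of $B$ has its own leaf, the nodes are identified in the same way and the edges of $B$ are read off the leaves. Our argument applies equally to this variant.}

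\section{Related work}

The closest work is that of Dimitrov et al.~\cite{PlanE}, whose proof is the only earlier one we know. The architecture and the theorem are theirs. We also keep two of their ideas: each layer doubles the size of the branches that are identified, and a root cut node is recognized by comparing $\pi_u$ with $\chi(u)$. The halving of equal-sized siblings is familiar from Lindell's logspace algorithm for tree canonization~\cite{Lindell}, which Datta et al.~\cite{Datta} extended to planar graphs. There it bounds the space of a recursion, and we use it to bound the number of layers. Our parametrization combines three standard devices: fresh labels for new inputs~\cite{Shervashidze}, multisets written as digits of a number~\cite{Zaheer,Xu19}, and exact interpolation of finite data~\cite{Zhang17}.

Planar graphs are also identified by 3-WL~\cite{KPS}, and a recent preprint lowers the dimension to two~\cite{Garcia}. In some fixed dimension, logarithmically many iterations suffice~\cite{GroheKiefer}. On outerplanar graphs, 1-WL becomes complete after a graph transformation~\cite{Bause}. It also separates connected rooted outerplanar graphs, which Coste et al.~\cite{Coste} prove by reconstructing the input from the output, as we do here. These results concern other models of computation, and we use none of them.

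\section{The pre-processing of a planar graph}
\label{sec:pre}

Before the network runs, all Block-Cut trees and SPQR trees are computed and rooted. Each skeleton $C$ receives a walk $\omega$ through its nodes. Numbering the nodes of $C$ in order of first visit turns $\omega$ into an integer sequence $\kappa$. Each child $C'\in\chi(C)$ receives an integer $\theta(C,C')$ describing how it is attached to $C$. We spell out what these data record:
\begin{enumerate}[label=(P\arabic*),leftmargin=1.2cm]
\item The sequence $\kappa$ specifies $C$ as a multigraph on the numbered nodes.
\item The integer $\theta(C,C')$ specifies, for each of the two shared nodes, a position in the walk of $C$ and a position in the walk of $C'$ at which it occurs.
\end{enumerate}
Weinberg's walk~\cite{Weinberg}, which \baseplane uses, traverses every edge once in each direction. Any such walk satisfies (P1), since the number of edges between $a$ and $b$ is the number of steps from $a$ to $b$. For (P2), it is customary to start the walk of a child along the virtual edge shared with its parent~\cite{KHC,Datta}. Then $\theta(C,C')$ can be taken to be the step at which the walk of $C$ traverses that edge in the same direction.

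Dimitrov et al.\ describe $\theta$, and the walks of cycles and dipoles, only informally, and (P1) and (P2) make their description precise. We use these properties once, to see that the tree of labeled walks and integers $\theta$ determines the labeled block. This tree is their code of the block, so the original proof relies on the same fact. Any other convention for which this fact holds would serve equally well.

We do not need the harder converse, that the roots and walks can be chosen canonically. A \emph{pre-processed graph} is a graph together with any one of the finitely many outcomes of these choices.

\section{\baseplane: The architecture}
\label{sec:model}

We recall the model from~\cite[Section~5]{PlanE}. It starts from $\vh_u^{(0)}=\zeta(u)$ and performs the steps below for $\ell=1,\dots,L$. Here $\|$ denotes concatenation, and $\vp_x$ is the sinusoidal positional encoding, which is injective on the integers because $\sin x$ is one of its coordinates. In each layer, every displayed $\mlp$ has its own parameters. We take all of these, as well as $f^{(\ell)}$ and $g_i^{(\ell)}$, to be two-layer ReLU networks.\footnote{We only need that such a network can take prescribed values at finitely many distinct points. This holds for every continuous non-polynomial activation~\cite[Theorem~5.1]{Pinkus}.}

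\medskip\noindent
\textbf{\trienc.} A skeleton $C$ is encoded from its walk:
\[
\htri_C^{(\ell)}=\mlp\Big(\sum_{i=1}^{|\omega|}\mlp\big(\vh^{(\ell-1)}_{\omega[i]}\,\|\,\vp_{\kappa[i]}\,\|\,\vp_i\big)\Big).
\]

\noindent
\textbf{\bienc.} The subtree $\gamma_C$ of an SPQR tree with root $C$ is encoded recursively:
\[
\hbi_{\gamma_C}^{(\ell)}=\mlp\Big(\htri_C^{(\ell)}+\sum_{C'\in\chi(C)}\mlp\big(\hbi_{\gamma_{C'}}^{(\ell)}\,\|\,\vp_{\theta(C,C')}\big)\Big).
\]
For a block $B$, the vector $\hbi_B^{(\ell)}$ is the encoding of its whole SPQR tree.

\medskip\noindent
\textbf{\cutenc.} The branch of a cut node $u$ is also encoded recursively:
\[
\hcut_u^{(\ell)}=\mlp\Big(\vh_u^{(\ell-1)}+\sum_{B\in\chi(u)}\mlp\Big(\hbi_B^{(\ell)}+\sum_{v\in\chi(B)}\hcut_v^{(\ell)}\Big)\Big).
\]
All other nodes have $\hcut_u^{(\ell)}=\bm 0$. This vector is written $\hcut_{\delta_u}^{(\ell)}$ in~\cite{PlanE}.

\medskip\noindent
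\textbf{\update.} With $\sigma_u$ the set of skeletons containing $u$, the new node representation is
\begin{align*}
\vh_u^{(\ell)}=f^{(\ell)}\Big(&g_1^{(\ell)}\Big(\vh_u^{(\ell-1)}+\sum_{v\in N_u}\vh_v^{(\ell-1)}\Big)\,\Big\|\,g_2^{(\ell)}\Big(\sum_{v\in V}\vh_v^{(\ell-1)}\Big)\,\Big\|\\
&g_3^{(\ell)}\Big(\vh_u^{(\ell-1)}+\sum_{C\in\sigma_u}\htri_C^{(\ell)}\Big)\,\Big\|\,g_4^{(\ell)}\Big(\vh_u^{(\ell-1)}+\sum_{B\in\pi_u}\hbi_B^{(\ell)}\Big)\,\Big\|\,\hcut_u^{(\ell)}\Big).
\end{align*}
After the last layer, a \emph{readout} network produces the graph embedding
\[
\vz_G^{(L)}=\mlp(\vs_G),\qquad\text{where}\quad \vs_G=\big\|_{\ell=1}^{L}\sum_{u\in V}\vh_u^{(\ell)}.
\]

\section{Expressive power of \baseplane}
\label{sec:theory}

We prove the completeness theorem in the following form.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and let $F\subset\R^d$ be finite. There is a parametrization of \baseplane with $L=\lceil\log_2 n\rceil+1$ layers such that any planar graphs $G_1,G_2$ with at most $n$ nodes and features in $F$ satisfy $\vz_{G_1}^{(L)}=\vz_{G_2}^{(L)}$ exactly when they are isomorphic.
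\end{theorem}

Theorem~6.1 of~\cite{PlanE} follows by taking $n=\max\{|G_1|,|G_2|\}$ and letting $F$ be the set of features that occur in the two given graphs.

From now on, $\cG$ is the family of all pre-processed planar graphs with at most $n$ nodes and features in $F$. It is finite up to renaming nodes, and renaming does not affect the computation. A quantity $X$ \emph{determines} a quantity $Y$ if equal values of $X$ imply equal values of $Y$, within one member of $\cG$ or across two. If $Y$ is a graph, equal means isomorphic.

The plan is to show that $\vs_G$ determines $G$, after which the readout only has to name the isomorphism class. We begin by making the steps of the model reversible.

\begin{lemma}\label{lem:lossless}
The $L$ layers can be parametrized so that, for every $1\le\ell\le L$:
\begin{enumerate}[(i)]
\item $\htri_C^{(\ell)}$ determines the sequence of pairs $(\kappa[i],\vh^{(\ell-1)}_{\omega[i]})$, $1\le i\le|\omega|$;
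\item $\hbi_{\gamma_C}^{(\ell)}$ determines $\htri_C^{(\ell)}$ and $\ms{(\hbi_{\gamma_{C'}}^{(\ell)},\theta(C,C'))\mid C'\in\chi(C)}$;
\item for a cut node $u$, the vector $\hcut_u^{(\ell)}$ is nonzero, and it determines $\vh_u^{(\ell-1)}$ and the multiset of pairs $\big(\hbi_B^{(\ell)},\ms{\hcut_v^{(\ell)}\mid v\in\chi(B)}\big)$ over $B\in\chi(u)$;
\item $\vh_u^{(\ell)}$ determines $\vh_u^{(\ell-1)}$ (hence $\zeta(u)$), $\hcut_u^{(\ell)}$, and $\ms{\hbi_B^{(\ell)}\mid B\in\pi_u}$;
\item $\sum_{u\in V}\vh_u^{(\ell)}$ determines $\ms{\vh_u^{(\ell)}\mid u\in V}$.
\end{enumerate}
\end{lemma}

We fix this parametrization for the rest of the paper. A block can now be recovered by reading off its skeletons and gluing them.

\begin{lemma}\label{lem:block}
Let $B,B'$ be blocks of graphs in $\cG$ with $\hbi_B^{(\ell)}=\hbi_{B'}^{(\ell)}$, where $1\le\ell\le L$. Then some isomorphism $\varphi:B\to B'$ satisfies $\vh^{(\ell-1)}_{\varphi(v)}=\vh^{(\ell-1)}_v$ for all nodes $v$ of $B$.
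\end{lemma}

Branches are harder to recover, because \cutenc sees which branches hang from a block but not where they hang. For instance, let the block be a featureless cycle $uv_1v_2v_3v_4$ below $u$, with pendant paths at $v_1,\dots,v_4$. In the first layer, the path lengths $1,1,2,2$ and $1,2,1,2$ give \cutenc the same block and the same multiset of branches. From the second layer on, however, each cut node of the block is labeled with the size of its branch. The only remaining ambiguity is between branches of equal size, and these are small enough to have been identified one layer earlier.

\begin{lemma}\label{lem:branch}
Let $u,u'$ be cut nodes of graphs in $\cG$ with $\hcut_u^{(\ell)}=\hcut_{u'}^{(\ell)}$, where $1\le\ell\le L$. Then \textup{(a)} $|G_u|=|G_{u'}|$, and \textup{(b)} if $|G_u|<2^\ell$, then $G_u\cong G_{u'}$.
\end{lemma}

By these lemmas, the last-layer representation of a root determines its connected component. Theorem~\ref{thm:main} follows by counting the roots with each representation.

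\section{Limitations, discussion, and outlook}

Like the original theorem, ours is an existence statement. The networks we construct are lookup tables, with large weights and with a number of hidden units that grows with $\cG$. We make no claim about what training finds. A natural next step is to seek a proof as short as this one that also gives small networks.

The proof also locates the role of planarity. Recovering $G$ from $\vs_G$ uses only (P1) and (P2). Planarity is what allows the walks to be chosen canonically and efficiently, which matters for learning, since it makes \emph{every} parametrization invariant. If this invariance is granted, as it is in~\cite{PlanE}, then any readout that is injective on the vectors $\vs_G$ completes our proof. The readout we choose makes Theorem~\ref{thm:main} independent of that property.

\appendix

\section{Proofs of the statements}
\label{app:proofs}

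Throughout, (i)--(v) refer to the items of Lemma~\ref{lem:lossless}. We use one standard fact: \emph{every finite table $\bm x_i\mapsto\bm y_i$ $(1\le i\le m)$ with distinct inputs is computed exactly by a two-layer ReLU network}~\cite{Zhang17}. To see this, choose $\bm w$ so that the numbers $t_i=\bm w^\top\bm x_i$ are distinct, reorder so that $t_1<\dots<t_m$, and pick $t_0<t_1$. The network $\bm x\mapsto\sum_{j=1}^m\bm c_j\,\mathrm{ReLU}(\bm w^\top\bm x-t_{j-1})$ maps $\bm x_i$ to $\sum_{j\le i}(t_i-t_{j-1})\bm c_j$, so we can solve for $\bm c_1,\dots,\bm c_m$ in turn.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lossless}}]
Set all $g_1^{(\ell)},g_2^{(\ell)},g_3^{(\ell)}$ to zero and ignore their arguments. Fix a unit vector $\bm e\in\R^d$ and an integer $M\ge2$ that exceeds both the diameter of $F\cup\{\bm 0\}$ and the number of terms in every sum that the model forms on $\cG$. The number of terms does not depend on the parameters.

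Replace each remaining network in the $L$ layers by a table, initially empty, and run the layers on the members of $\cG$, one after another. Whenever a table meets an input it has not seen, assign to that input the first of the vectors
\[
M\bm e,\quad M^2\bm e,\quad M^3\bm e,\quad\dots
\]
that no table has used yet. At the end all tables are finite, and we replace each by a network that computes it exactly. This changes no value computed on $\cG$. Every output of these networks on $\cG$ is nonzero, and it identifies both the network and the input that produced it.

Each remaining sum has the form $\bm x+S\bm e$. Here $\bm x\in F$ is the term $\vh_u^{(0)}$ if there is such a term, $\bm x=\bm 0$ otherwise, and $S$ is a sum of fewer than $M$ powers $M^j$ with $j\ge1$. If $\bm x+S\bm e=\bm x'+S'\bm e$, then $|S-S'|=\lVert\bm x-\bm x'\rVert<M$. As $M$ divides $S-S'$, we get $S=S'$ and $\bm x=\bm x'$. The base-$M$ digits of $S$ give the multiplicity of each power. Hence each sum determines its terms, together with the network that produced each of them, which gives (v). Items (i)--(iv) follow by reading the four equations of Section~\ref{sec:model} from the outside in, since $\vp_x$ determines $x$.
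\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Applying (ii) from the root downwards, we recover from $\hbi_B^{(\ell)}$ the rooted SPQR tree, with $\htri_C^{(\ell)}$ at every skeleton and $\theta(C,C')$ on every tree edge. By (i) and (P1), the vector $\htri_C^{(\ell)}$ gives a copy of $C$, with its walk and its node labels $\vh^{(\ell-1)}$. By (P2), the integers $\theta$ tell us which nodes of these copies to identify. Gluing then produces a copy of $B$ labeled by $\vh^{(\ell-1)}$; it does not matter which of several parallel edges is deleted. This copy is built from $\hbi_B^{(\ell)}$ alone, so it is also a labeled copy of $B'$. The resulting map $\varphi:B\to B'$ preserves $\vh^{(\ell-1)}$, and therefore also $\zeta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:branch}}]
We use induction on $|G_u|$, for all $\ell$ at once. By (iii), the blocks of $\chi(u)$ and $\chi(u')$ can be matched so that each matched pair $B,B'$ satisfies
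\[
\hbi_B^{(\ell)}=\hbi_{B'}^{(\ell)}
\qquad\text{and}\qquad
\ms{\hcut_v^{(\ell)}\mid v\in\chi(B)}=\ms{\hcut_v^{(\ell)}\mid v\in\chi(B')}.
\]
Let $K=\{u\}\cup\chi(B)$ and $K'=\{u'\}\cup\chi(B')$ be the sets of cut nodes lying in $B$ and $B'$. The two equalities give two maps:
\begin{itemize}
\item an isomorphism $\varphi:B\to B'$ preserving $\vh^{(\ell-1)}$, by Lemma~\ref{lem:block};
\item a bijection $\psi:K\to K'$ preserving $\hcut^{(\ell)}$, with $\psi(u)=u'$.
\end{itemize}

\noindent(a) We have $|B|=|B'|$, and $|G_v|=|G_{\psi(v)}|$ for all $v\in\chi(B)$ by induction. So \eqref{eq:size} gives $|G_u|=|G_{u'}|$.

\smallskip
\noindent(b) We may now use (a) for all cut nodes. Since $2\le|G_u|<2^\ell$, we have $\ell\ge2$. By (iv), $\varphi$ preserves $\hcut^{(\ell-1)}$. This vector is nonzero exactly at cut nodes, so $\varphi$ maps $K$ onto $K'$. By (iii) and (iv), $\psi$ preserves $\hcut^{(\ell-1)}$ as well. Thus, for $v\in K$ and $w=\psi^{-1}(\varphi(v))$, we have
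\[
\hcut_v^{(\ell-1)}=\hcut_w^{(\ell-1)},\qquad\text{and so}\qquad |G_v|=|G_w|\quad\text{by (a).}
\]
The branch of $u$ is strictly larger than that of any other node of $K$. Hence $v=u$ if and only if $w=u$, and in particular $\varphi(u)=u'$. For $v\in\chi(B)$, we claim that
\[
G_v\;\cong\;G_w\;\cong\;G_{\psi(w)}=G_{\varphi(v)}.
\]
The first isomorphism is trivial if $v=w$. Otherwise $G_v$ and $G_w$ are disjoint subgraphs of $G_u$ of equal size, so $|G_v|\le|G_u|/2<2^{\ell-1}$, and the induction hypothesis applies at layer $\ell-1$. The second isomorphism is the induction hypothesis at layer $\ell$, since $|G_w|<|G_u|$.

Therefore $\varphi$ extends over all the branches $G_v$ with $v\in\chi(B)$. The extensions for the different $B\in\chi(u)$ all send $u$ to $u'$, and together they give $G_u\cong G_{u'}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We show that $\vs_G$ determines the multiset of connected components of $G\in\cG$. By (v), it determines $\ms{\vh_u^{(L)}\mid u\in V}$. By (iii) and (iv), each $\vh_u^{(L)}$ determines $\zeta(u)$, $\hcut_u^{(L)}$, and the multisets
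\[
A_u=\ms{\hbi_B^{(L)}\mid B\in\pi_u},\qquad D_u=\ms{\hbi_B^{(L)}\mid B\in\chi(u)}.
\]

\noindent\emph{Components rooted at a node.} A node $u$ is a root exactly when all blocks containing it are its children, that is, when $A_u=D_u$. If both multisets are empty, the component is a single node with feature $\zeta(u)$. Otherwise the component is $G_u$, and $\hcut_u^{(L)}$ determines it by Lemma~\ref{lem:branch}, since $|G_u|\le n<2^L$.

\smallskip
\noindent\emph{Components rooted at a block.} Taken together, the multisets $A_u$ count every block $B$ exactly $|B|$ times. As $\hbi_B^{(L)}$ determines $|B|$, dividing the multiplicities gives the multiset of the vectors $\hbi_B^{(L)}$ over all blocks. The multisets $D_u$ count every non-root block exactly once, so subtracting them leaves the multiset over the root blocks.

Now let $B,B'$ be root blocks with $\hbi_B^{(L)}=\hbi_{B'}^{(L)}$. Then $n\ge2$, so $L\ge2$. By (iv), the isomorphism $\varphi$ of Lemma~\ref{lem:block} preserves $\hcut^{(L-1)}$, and hence maps $\chi(B)$ onto $\chi(B')$. Each $v\in\chi(B)$ has $|G_v|<n\le2^{L-1}$, so $G_v\cong G_{\varphi(v)}$ by Lemma~\ref{lem:branch}. Thus $\varphi$ extends to an isomorphism between the components of $B$ and $B'$.

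\smallskip
\noindent\emph{The readout.} We have shown that $\vs_G$ determines $G$. Number the isomorphism classes of the graphs underlying $\cG$. The table that sends $\vs_G$ to the number of the class of $G$ is well defined and finite, and we let the readout network compute it. Then $\vz_{G_1}^{(L)}=\vz_{G_2}^{(L)}$ exactly when $G_1$ and $G_2$ are isomorphic.
\end{proof}

\end{document}
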